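\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\textbf{Keywords:}\enspace\ignorespaces#1}
\def\LL{\mathcal{L}}
\def\KK{\mathcal{K}}
\def\UU{\mathcal{U}}
\def\st{\bigm|}
\def\lc{\mathrm{lc}}
\def\LC{\mathrm{LC}}
\def\up{{\uparrow}}
\def\la{\mathtt{a}}
\def\lb{\mathtt{b}}
\def\lcc{\mathtt{c}}

\begin{document}
\mainmatter

\title{On the Size of Host Lattices \\ for the Generalized iPred Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the Size of Host Lattices for the Generalized iPred Algorithm}
\institute{}
\maketitle

\begin{abstract}
The generalized iPred algorithm finds the Hasse diagram of a finite lattice
by join-embedding it into a distributive \emph{host}. We ask how large a
host, distributive or not, has to be. Fix $d\geq4$, and consider lattices of
at most $n$ elements, each with at most $d$ lower covers. In the worst case,
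the logarithm of the size of the smallest distributive host is $\Theta(n)$.
We prove that, up to a factor $O(\log n)$, it drops to $n^{1-2^{2-d}}$ if the
distributive law is required only for meets of at most $d-1$ embedded
elements, and to $\sqrt n$ if we only require the algorithm to be correct for
every traversal order. For $d\geq12$, the lower bound $\Omega(\sqrt n)$ holds
even if a single, freely chosen order has to be served.
\keywords{Lattices, Hasse diagrams, iPred, join-embeddings, distributivity}
\end{abstract}

\section{Introduction}

Computing with a lattice often means computing inside a larger one. In formal
concept analysis (FCA) \cite{GW}, for instance, intents live in the powerset
of the attributes, and an algorithm is free to form their unions although
these need not be intents. The iPred algorithm \cite{BSVG} uses this freedom
to construct Hasse diagrams: it summarizes in one set all the lower covers
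found so far for a concept, and decides on each new candidate by a single test
against that summary.

Balc\'azar and T\^\i{}rn\u{a}uc\u{a} \cite{BT} carried iPred over to an
arbitrary finite lattice $\LL$. In their version the summaries are meets in a
distributive lattice into which $\LL$ is embedded as a join-semilattice. We
call this second lattice the \emph{host}. Their analysis takes the host as
given and charges constant time for its operations. Yet the smallest
distributive host of a lattice of $n$ elements can have $2^{\Omega(n)}$
elements, so that merely naming them takes $\Omega(n)$ bits. On the other
hand, the algorithm may succeed on a host that is not distributive. This
happens, in fact, in the first example run of \cite{BT}, whose host contains a
pentagon. It is natural to ask, then, how large a host the algorithm really
needs.

Distributive hosts are well understood. A join-embedding into a powerset needs
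one point per meet-irreducible element \cite{Mar}, and Birkhoff's
representation theorem \cite{DP} provides a canonical distributive host; see
\cite{GCN} for its use in FCA, and \cite{GvG} for other distributive
envelopes. The effect of one disjunction of attributes on the size of a
concept lattice is determined in \cite{KKT}, and \cite{AC} bounds the number
of concepts through the largest contranominal scale, an idea on which we rely.
We have not found in the literature any bound on the size of nondistributive
hosts. Our parameter is the maximum number $d$ of lower covers of an element,
which also governs one of the lattice data structures of \cite{MSS}.

This paper answers the question in two stages, after the preliminaries of
Section~\ref{s:prel}. The correctness proof in \cite{BT} applies the
distributive law only to meets of at most $r=d-1$ embedded elements. In
Section~\ref{s:law} we identify a smallest host that obeys the law for $r$
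elements. We show that, for fixed $r\geq2$ and \emph{every} lattice of $n$
elements, the logarithm of its size is at most $n^{1-2^{1-r}+o(1)}$, and that
this exponent is attained, even with at most $r$ lower covers per element.

Section~\ref{s:sound} contains the main result. If we give up the law and ask
only that the algorithm be correct for every traversal order, the exponent no
longer depends on $d$. For each fixed $d\geq4$, hosts of size
$2^{O(\sqrt n\log n)}$ always exist, and size $2^{\Omega(\sqrt n)}$ is
sometimes necessary. For $d\geq12$ it remains necessary when host and order
are chosen together. The logarithmic factor and the case $d=3$ are left open,
and are discussed in Section~\ref{s:conc}.

\section{Preliminaries}\label{s:prel}

All lattices are finite, and $\LL$ always has $n\geq2$ elements. Logarithms
are binary. We write $x\prec z$ when $x$ is a lower cover of $z$, $\lc(z)$ for
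the set of lower covers of $z$, and $\up x=\{t\st x\leq t\}$. The \emph{lower
degree} of $\LL$ is $\max_z|\lc(z)|$. Two facts are used without mention: any
$x<z$ lies below some lower cover of $z$, and two different lower covers of
$z$ have join $z$. The words ``above'' and ``below'' allow equality. A
\emph{sort} is a reverse topological sort, that is, a listing of $\LL$ in
which $z$ comes before $x$ whenever $x<z$.

\begin{definition}
A \emph{host} for $\LL$ is a lattice $\KK$ together with an injective map
$f:\LL\to\KK$ such that $f(\bot)=\bot$ and $f(x\lor y)=f(x)\lor f(y)$.
\end{definition}

In a host, $x\leq y$ holds if and only if $f(x)\leq f(y)$.

The generalized iPred algorithm \cite[Algorithm~2]{BT} can be run with any
host. It visits $\LL$ along a sort, keeping a set $B\subseteq\LL$, initially
empty, and a table $\LC$ with values in $\KK$. On reaching $x$ it sets
$\LC[x]=\top$ and forms the set of candidates $\{x\lor y\st y\in B\}$. For
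each candidate $z$ that passes the test $f(x)\lor\LC[z]\geq f(z)$, it outputs
the edge $(x,z)$, replaces $\LC[z]$ by $\LC[z]\land f(x)$, and removes $z$
from $B$. Then it adds $x$ to $B$. By Lemma~3 and Theorems~1 and~2 of
\cite{BT}, if the output for all earlier elements was correct, then the
candidates for $x$ are strictly above $x$ and include all its upper covers.

\begin{definition}
A host is \emph{sound for a sort} if the algorithm, run along that sort,
outputs exactly the pairs $x\prec z$. It is \emph{sound} if it is sound for
every sort.
\end{definition}

The next criterion is implicit in the proof of \cite[Theorem~3]{BT}.

\begin{proposition}\label{p:sound}
Fix a sort, and let $Y(x,z)$ be the set of lower covers of $z$ listed before
$x$. A host is sound for this sort if and only if
\begin{equation}\label{e:test}
f(x)\lor\bigwedge f(Y(x,z))\geq f(z)\qquad\text{for all }x\prec z.
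\end{equation}
\end{proposition}

\begin{proof}
Suppose that no mistake was made before $x$, and let $z$ be a candidate. Then
$\LC[z]=\bigwedge f(Y(x,z))$. If $x\notin\lc(z)$, some $y\in Y(x,z)$ is above
$x$, so $f(x)\lor\LC[z]\leq f(y)<f(z)$ and $z$ is rightly rejected. Hence a
first mistake occurs at $x$ exactly when (\ref{e:test}) fails for an upper
cover of $x$. Mistakes are never undone.\qed
\end{proof}

Our bounds depend on sets in which each element can be told apart from the
rest by a few tests. The two conditions below are modelled on those that
define a border in \cite{BT}.

\begin{definition}
A set $T\subseteq\LL$ is \emph{$r$-separated} if each $t\in T$ has a set
$Y_t\subseteq\LL$ of at most $r$ elements such that:
\begin{enumerate}
\item no element of $Y_t$ is below $t$;
\item every $t'\in T-\{t\}$ is above some element of $Y_t$.
\end{enumerate}
\end{definition}

A set of two or more elements is 1-separated if and only if none of them is
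above the meet of the others. Thus the largest size of a 1-separated set is
the usual \emph{breadth} of $\LL$, which we denote by $\beta$. We recall two
known facts.

\begin{lemma}\label{l:breadth}
If $\LL$ has lower degree at most $d$, then $\beta\leq\min(d,\log n)$.
\end{lemma}

\begin{proof}
We may assume $\beta\geq2$. Let $T$ be 1-separated of size $\beta$, with
$Y_t=\{y_t\}$. Its subsets have different meets, so $2^\beta\leq n$. Put
$z=\bigvee_t y_t$ and $z_t=\bigvee_{t'\neq t}y_{t'}$. Then $z_t\leq t$, so
$z_t<z$, whereas $z_t\lor z_{t'}=z$ for $t\neq t'$. The elements $z_t$
therefore lie below different lower covers of $z$.\qed
\end{proof}

For a family $\UU$ of subsets of a finite set $S$, let $\langle\UU\rangle$
consist of all intersections of subfamilies, the empty intersection being $S$.
We order it by \emph{reverse} inclusion, so that it is a lattice whose join is
intersection. See \cite{AC} for a sharper form of the following estimate.

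\begin{lemma}\label{l:count}
Let $k$ be the largest number for which there are $U_1,\ldots,U_k\in\UU$ and
$t_1,\ldots,t_k\in S$ with $t_q\in U_p\Leftrightarrow p\neq q$. Then
$2^k\leq|\langle\UU\rangle|\leq(|\UU|+1)^k$.
\end{lemma}

\begin{proof}
The subfamilies of $\{U_1,\ldots,U_k\}$ have different intersections. For the
upper bound, write a member of $\langle\UU\rangle$ as an intersection of as
few sets as possible. Each of them misses a point that lies in all the others,
so there are at most $k$ of them.\qed
\end{proof}

\section{Hosts with a Bounded Distributive Law}\label{s:law}

We begin by keeping the distributive law, but only for short meets of embedded
elements.

\begin{definition}
A host is \emph{$r$-fold distributive} if
$f(x)\lor\bigwedge_{y\in Y}f(y)=\bigwedge_{y\in Y}f(x\lor y)$ for all
$x\in\LL$ and all $Y\subseteq\LL$ with $1\leq|Y|\leq r$.
\end{definition}

\begin{proposition}\label{p:law}
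If $\LL$ has lower degree at most $r+1$, then every $r$-fold distributive host
is sound.
\end{proposition}

\begin{proof}
Let $x\prec z$. If $Y(x,z)$ is empty, (\ref{e:test}) is trivial. Otherwise it
has at most $r$ elements, each with $x\lor y=z$, and the left side of
(\ref{e:test}) equals $f(z)$.\qed
\end{proof}

In particular, a lattice of lower degree at most 2 is a sound host for itself.

Let $M$ be the set of meet-irreducible elements of $\LL$, those with exactly
one upper cover. For $Y\subseteq\LL$, let $M(Y)$ be the set of elements of $M$
that are above some element of $Y$. With $M$ as ground set, define
\[
D_r(\LL)=\bigl\langle\{M(Y)\st 1\leq|Y|\leq r\}\bigr\rangle .
\]

\begin{proposition}\label{p:smallest}
With $f(x)=M(\{x\})$, the lattice $D_r(\LL)$ is an $r$-fold distributive host
of minimum size. If $k$ is the largest size of an $r$-separated subset of $M$,
then $2^k\leq|D_r(\LL)|\leq(n^r+1)^k$.
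\end{proposition}

\begin{proof}
The map $f$ preserves $\bot$ and joins, and it is injective because
$x=\bigwedge M(\{x\})$. For $1\leq|Y|\leq r$, the union $M(Y)$ of the sets
$f(y)$ belongs to $D_r(\LL)$, so it is their meet. Both sides of the law are
thus equal to $M(\{x\lor y\st y\in Y\})$.

Let $(\KK,g)$ be any $r$-fold distributive host, and for $e\in\KK$ put
$\varphi(e)=\{m\in M\st e\leq g(m)\}$. This map sends $\bot$ to $M$ and joins
to intersections. We claim that $\varphi(\bigwedge g(Y))=M(Y)$ when
$1\leq|Y|\leq r$. The inclusion $\supseteq$ is clear. If $m\in M-M(Y)$ has
upper cover $m^*$, then $m\lor y\geq m^*$ for every $y\in Y$. The law gives
$g(m)\lor\bigwedge g(Y)\geq g(m^*)>g(m)$, so that
$m\notin\varphi(\bigwedge g(Y))$. Hence the image of $\varphi$ contains
$D_r(\LL)$, and $|\KK|\geq|D_r(\LL)|$.

The last statement is Lemma~\ref{l:count}; an empty $Y_t$ can be replaced by
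$\{\top\}$.\qed
\end{proof}

For $r=n$ we recover Birkhoff's lattice of all up-sets of $M$, which is
therefore a smallest distributive host. It has at most $2^n$ elements. Now
take a full binary tree with its root on top, and attach a bottom element.
This lattice has lower degree 2, and its $n/2$ leaves form an antichain in
$M$, so all its distributive hosts have at least $2^{n/2}$ elements. For
bounded $r$ the behavior is different.

\begin{theorem}\label{th:law}
Fix $r\geq2$, and let $\theta=1-2^{1-r}$.
\begin{enumerate}
\item Every lattice of $n$ elements has $\log|D_r(\LL)|\leq n^{\theta+o(1)}$.
If its lower degree is bounded by a constant, then
$\log|D_r(\LL)|=O(n^{\theta}\log n)$.
\item For every large $n$ there is a lattice with at most $n$ elements and
lower degree at most $r$ such that $\log|D_r(\LL)|=\Omega(n^{\theta})$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{p:smallest}, this is a statement about $r$-separated sets.
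We bound them first, and then construct large ones.

\subsection{Bounding Separated Sets}

We need to know that, if many elements of one set are below many elements of
another, then a single element lies between two large subsets. This is a
counting argument of a familiar kind; compare the results on large cliques in
dense graphs and hypergraphs in \cite{GHS,Hol}. Put
\[
\gamma=\max\Bigl(\frac{r^{-(\beta+1)}}{\beta+1},\ \
\max_{j\geq1}\,r^{-j}n^{-1/j}\Bigr).
\]

\begin{lemma}\label{l:between}
Let $A,B\subseteq\LL$ be nonempty, and let $y_a\in\LL$ be given for each
$a\in A$. If $y_a\leq t$ for at least $|A||B|/r$ pairs $(a,t)\in A\times B$,
then some $w\in\LL$ satisfies
\[
|\{a\in A\st y_a\leq w\}|\cdot|\{t\in B\st w\leq t\}|\geq\gamma|A||B|.
\]
\end{lemma}

\begin{proof}
Let $\mu|A||B|$ be the maximum of the left side. Draw $a_1,\ldots,a_i$ from
$A$ and $t_1,\ldots,t_j$ from $B$, uniformly and independently. By two
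applications of Jensen's inequality, all the $ij$ relations $y_a\leq t$ among
them hold with probability at least $r^{-ij}$.

Take $i=j$. When all relations hold, $w=t_1\land\cdots\land t_j$ lies between
the two samples. For a fixed $w$ this has probability at most $\mu^j$, and so
$n\mu^j\geq r^{-j^2}$.

Take now $i=1$ and $j=\beta+1$. One of $t_1,\ldots,t_{\beta+1}$ is always
above the meet of the others. By symmetry,
$y_{a_1}\leq t_1\land\cdots\land t_\beta\leq t_{\beta+1}$ has probability at
least $r^{-(\beta+1)}/(\beta+1)$. Given $t_1,\ldots,t_\beta$, its probability
is at most $\mu$.\qed
\end{proof}

\begin{lemma}\label{l:separated}
Every $r$-separated set has at most
$\beta\,(3/\gamma)^{r-1}\,n^{1-2^{1-r}}$ elements.
\end{lemma}

\begin{proof}
Let $N(T)\leq n$ be the number of different meets of nonempty subsets of $T$.
Put $C_s=\beta(3/\gamma)^{s-1}$ and $\theta_s=1-2^{1-s}$. We show, by
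induction on $s\leq r$, that $|T|\leq C_sN(T)^{\theta_s}$ for every nonempty
$s$-separated $T$. This is clear if $s=1$ or $|T|=1$.

Otherwise, list each $Y_t$ as $y_{t,1},\ldots,y_{t,s}$, with repetitions if
needed, and split $T$ into two parts $A_0,B_0$ of size at least $|T|/3$. For
some index $i$, the relation $y_{a,i}\leq t$ holds on a fraction at least
$1/s\geq1/r$ of $A_0\times B_0$. Lemma~\ref{l:between} gives an element $w$
and two subsets. Apply the same argument to these subsets with their roles
exchanged. We obtain an index $j$, an element $w'$, and sets
$A\subseteq A_0$, $B\subseteq B_0$ with $|A||B|\geq\gamma^2|T|^2/9$ and
\[
y_{a,i}\leq w\leq t,\qquad y_{t,j}\leq w'\leq a
\qquad\text{for all }a\in A,\ t\in B.
\]

Partition $A$ into classes $A_1,\ldots,A_p$ according to the value of
$a\land w$. Each class is $(s-1)$-separated. Indeed, if $a,a'$ are in the same
class, then $y_{a,i}\leq a'$ would give
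$y_{a,i}\leq a'\land w=a\land w\leq a$; so $y_{a,i}$ can be dropped from
$Y_a$. Moreover, if $x$ is the meet of a nonempty subset of a class, then
$x\land w$ identifies that class. Thus $\sum_l N(A_l)\leq N(T)$. Writing
$N=N(T)$ and $\eta=\theta_{s-1}$, induction and concavity give
\[
|A|\leq C_{s-1}\sum_{l=1}^p N(A_l)^\eta\leq C_{s-1}\,p^{1-\eta}N^\eta .
\]
Likewise $|B|\leq C_{s-1}\,q^{1-\eta}N^\eta$, where $q$ is the number of
values of $t\land w'$ on $B$.

Finally, $(a\land t)\land w=a\land w$ and $(a\land t)\land w'=t\land w'$. The
meet $a\land t$ therefore identifies the classes of both $a$ and $t$, and
$pq\leq N$. Altogether $\gamma^2|T|^2/9\leq C_{s-1}^2N^{1+\eta}$, which is the
claim since $\theta_s=(1+\eta)/2$.\qed
\end{proof}

\subsection{Constructing Separated Sets}

We use Day's interval doubling \cite{Day}, in iterated form. To
\emph{inflate} an interval $I$ of a lattice by the chain
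$C=\{0,\ldots,c-1\}$, replace $I$ by $I\times C$. Let $\pi$ be the projection
back to the old lattice. Set $u\leq v$ when $\pi(u)\leq\pi(v)$ and, if both
lie in $I\times C$, their second components are also in order. The result is a
lattice, in which $I\times C$ is an interval and intervals disjoint from $I$
are unchanged. We need two more properties.

First, each old element $x$ has a least preimage, and this preimage is below
$v$ if and only if $x\leq\pi(v)$. Second, $v$ has at most $|\lc(\pi(v))|$
lower covers, not counting a possible one with the same projection as $v$. To
see this, let $u\prec v$ with $\pi(u)\leq x\prec\pi(v)$. The greatest preimage
of $x$ that is below $v$ is above $u$, hence equal to $u$.

\begin{lemma}\label{l:inflate}
For all integers $r,\lambda\geq2$ there is a lattice of lower degree at most
$r$, with at most $r\lambda^{2^{r-1}}$ elements, that has an $r$-separated set
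of at least $\lambda^{2^{r-1}-1}/r!$ meet-irreducible elements.
\end{lemma}

\begin{proof}
Let $G(c,j)$ be the grid $\{0,\ldots,c-1\}^j$. Its \emph{middle layer} is a
largest set of points with a common coordinate sum; it has between $c^{j-1}/j$
and $c^{j-1}$ points. Put $c_j=\lambda^{2^{r-j}}$, so that $c_j=c_{j+1}^2$.

We build lattices $\LL_2,\ldots,\LL_r$. In $\LL_j$ we mark disjoint intervals,
the \emph{cells of level $j$}, each identified with $G(c_j,j)$. The lattice
$\LL_2=G(c_2,2)$ is a single cell. Given $\LL_j$ with $j<r$, cut each cell
into boxes of side $c_{j+1}$. These boxes are indexed by $G(c_{j+1},j)$.
Inflate those indexed by its middle layer by a chain of $c_{j+1}$ elements.
They become the cells of level $j+1$, with the new coordinate last. Finally,
inflate each point $x$ in the middle layer of each cell of level $r$ by a
two-element chain. Call the result $\LL$, and let $T$ consist of the elements
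$(x,0)$ created in this last step. The only upper cover of $(x,0)$ is $(x,1)$,
so $T\subseteq M$.

By the second property, $\LL_j$ has lower degree at most $j$. The last step
keeps the lower degree at most $r$, because $(x,1)$ has only one lower cover.
Let $S_j$ be the total size of the cells of level $j$. Then
$S_2=\lambda^{2^{r-1}}$, and $S_j/j\leq S_{j+1}\leq S_j$ because
$c_{j+1}^{j-1}\cdot c_{j+1}^{j+1}=c_j^j$. Hence
$|\LL|\leq S_2+\cdots+S_r+|T|\leq rS_2$ and
$|T|\geq S_r/(r\lambda)\geq S_2/(r!\,\lambda)$.

It remains to separate $T$. Let $\pi_j:\LL\to\LL_j$ be the projection. For
$t\in T$, the element $\pi_j(t)$ lies in a cell of level $j$; let
$\xi_{j,i}(t)$ be its $i$-th coordinate there. For $1\leq i\leq r$, put
$\ell=\max(i,2)$. In the cell of $\pi_\ell(t)$, let $g_{t,i}$ be the point
with $i$-th coordinate $\xi_{\ell,i}(t)+1$ and all other coordinates zero, if
there is such a point. Let $Y_t$ consist of the least preimages $y_{t,i}$ in
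$\LL$ of these points. By the first property, $y_{t,i}\leq t'$ if and only if
$g_{t,i}\leq\pi_\ell(t')$. In particular $y_{t,i}\not\leq t$.

Let $t'\in T-\{t\}$, and let $j$ be the last level at which $t$ and $t'$
project into the same cell. There they fall into different boxes, or points,
of a middle layer. So $\xi_{j,i}(t')>\xi_{j,i}(t)$ for some $i\leq j$.
Projecting from level $j$ to level $\ell=\max(i,2)$ keeps them in a common
cell and adds the same offset to both $i$-th coordinates. Thus $g_{t,i}$
exists and $y_{t,i}\leq t'$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:law}]
We have $\beta\leq\log n$, and the choice $j=\lceil\sqrt{\log n}\,\rceil$
gives $\gamma\geq2^{-O(\sqrt{\log n})}$. If the lower degree is bounded, then
so are $\beta$ and $1/\gamma$, by Lemma~\ref{l:breadth}. Part~1 now follows
from Lemma~\ref{l:separated} and Proposition~\ref{p:smallest}. For part~2,
apply the same proposition to the lattice of Lemma~\ref{l:inflate}, with the
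largest $\lambda$ such that $r\lambda^{2^{r-1}}\leq n$.\qed
\end{proof}

\section{Arbitrary Sound Hosts}\label{s:sound}

The hosts obtained so far have exponent $3/4$ for lower degree 4, exponent
$7/8$ for lower degree 5, and so on, and Theorem~\ref{th:law} says that the
distributive law cannot give better. However, iPred never forms the meet of an
arbitrary set $Y$: the elements of $Y$ are always lower covers of a common
element. We now show that this restriction brings the exponent down to $1/2$.

\begin{theorem}\label{th:upper}
A lattice with $n$ elements, lower degree at most $d$ and breadth $\beta$ has
a sound host with at most $n\,(dn+1)^{d^2\beta\sqrt n}$ elements. For fixed
$d$, this is $2^{O(\sqrt n\log n)}$.
\end{theorem}

We isolate the counting step. It concerns separated sets in which the tests
for each element are lower covers of a single element.

\begin{lemma}\label{l:key}
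In such a lattice, let $z_1,\ldots,z_k$ and $t_1,\ldots,t_k$ be given. Suppose
that for all $p\neq q$ there is $y_{pq}\prec z_p$ with $y_{pq}\leq t_q$ and
$y_{pq}\not\leq t_p$. Then $k\leq d^2\beta\sqrt n$.
\end{lemma}

\begin{proof}
Note that the $t_p$ are all different. Fix $c\in\LL$, and let $P$ be the set
of indices $p$ such that $y_{pq}\lor y_{qp}=c$ for some $q\neq p$. We prove
that $|P|\leq d^2\beta$, by splitting $P$ twice into at most $d$ groups. For
each $p\in P$ choose such a $q$, and write $y_p=y_{pq}$ and $y'_p=y_{qp}$.
Thus
\[
y_p\prec z_p,\qquad y_p\not\leq t_p,\qquad y'_p\leq t_p,\qquad
y_p\lor y'_p=c .
\]

Since $c\not\leq t_p$, we can choose $u_p\prec c$ above $c\land t_p$. Then
$y'_p\leq u_p$, and hence $y_p\not\leq u_p$. Split $P$ according to $u_p$, and
let $Q$ be one group. For different $p,p'\in Q$ we have $y_{p'}\not\leq t_p$,
as otherwise $y_{p'}\leq c\land t_p\leq u_p=u_{p'}$. But $y_{p'p}\leq t_p$, so
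$y_{p'}$ and $y_{p'p}$ are different lower covers of $z_{p'}$, and
\begin{equation}\label{e:two}
z_{p'}=y_{p'}\lor y_{p'p}.
\end{equation}

Put $\hat z=c\lor\bigvee_{p\in Q}z_p$. For $p\in Q$ we have
$\hat z\not\leq t_p$, so we can choose $v_p\prec\hat z$ above
$\hat z\land t_p$. We claim that $z_p\not\leq v_p$. Suppose otherwise. Then
$v_p$ is above both $y_p$ and $y'_p$, hence above $c$. For any other
$p'\in Q$, it is above $y_{p'}\leq c$ and above $y_{p'p}\leq\hat z\land t_p$,
hence above $z_{p'}$ by (\ref{e:two}). This gives $\hat z\leq v_p$, a
contradiction.

Split $Q$ according to $v_p$, and let $R$ be one group, with common value $v$.
For different $p,p'\in R$ we have $y_{pp'}\leq\hat z\land t_{p'}\leq v$.
Therefore $y_{pp'}\leq z_p\land v<z_p$, and since $y_{pp'}\prec z_p$ we get
$y_{pp'}=z_p\land v$. This element does not depend on $p'$, so
$\{t_p\st p\in R\}$ is 1-separated and $|R|\leq\beta$.

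We conclude that $|P|\leq s=d^2\beta$. If $y_{pq}\lor y_{qp}=c$, then both $p$
and $q$ are in $P$. Summing over $c$ gives $k(k-1)\leq ns(s-1)$, which implies
$k\leq s\sqrt n$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:upper}]
For each pair $x\prec z$ with $|\lc(z)|\geq2$, put
\[
U_{x,z}=\bigcup_{y\in\lc(z)-\{x\}}\up y .
\]
Let $\UU$ be the family of these at most $dn$ subsets of $\LL$. Let
$\KK=\langle\UU\cup\{\up x\st x\in\LL\}\rangle$ and $f(x)=\up x$. This is a
host, because $\up x\cap\up y=\up(x\lor y)$.

Consider any sort and any $x\prec z$ with $Y(x,z)\neq\emptyset$. Every
$y\in Y(x,z)$ has $\up y\subseteq U_{x,z}$, so
$U_{x,z}\leq\bigwedge f(Y(x,z))$ in $\KK$. Since
$f(x)\lor U_{x,z}=\up x\cap U_{x,z}=\up z$, condition (\ref{e:test}) holds.
Hence $\KK$ is sound.

Every member of $\KK$ has the form $\up x\cap V$ with $V\in\langle\UU\rangle$.
Suppose that sets $U_{x_p,z_p}$ and elements $t_p$, for $1\leq p\leq k$,
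satisfy $t_q\in U_{x_p,z_p}\Leftrightarrow p\neq q$. For $p\neq q$, some
$y_{pq}\in\lc(z_p)-\{x_p\}$ is below $t_q$, and it is not below $t_p$.
Lemma~\ref{l:key} gives $k\leq d^2\beta\sqrt n$, and Lemma~\ref{l:count} gives
the size of $\KK$. For fixed $d$, use $\beta\leq d$.\qed
\end{proof}

\subsection{Lattices that Need Large Hosts}

To prove a lower bound we may assume nothing about the host except
Proposition~\ref{p:sound}. The following configuration turns that condition
into many different joins.

\begin{lemma}\label{l:obstruction}
Let $x_p\prec z_p$ and $t_p$, for $1\leq p\leq m$, satisfy $x_p\leq t_p$ and
$z_p\not\leq t_p$. Suppose that, for $q\neq p$, $t_q$ is above some element of
$\lc(z_p)-\{x_p\}$. Let $\KK$ be a host that, for each $p$, is sound for some
sort listing $x_p$ last among $\lc(z_p)$. Then $|\KK|\geq2^m$.
\end{lemma}

\begin{proof}
Put $e_p=\bigwedge f(\lc(z_p)-\{x_p\})$. Then $e_p\leq f(t_q)$ for $q\neq p$.
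By Proposition~\ref{p:sound}, $f(x_p)\lor e_p\geq f(z_p)$, so $e_p\leq f(t_p)$
would give $z_p\leq t_p$. Hence, for $S\subseteq\{1,\ldots,m\}$, we have
$\bigvee_{p\in S}e_p\leq f(t_q)$ if and only if $q\notin S$. These $2^m$ joins
are therefore different.\qed
\end{proof}

Every sound host fulfills the last hypothesis, since a sort may postpone all
the elements below $x_p$ until the end. The task is to fit this configuration
into a small lattice with few lower covers per element.

\begin{theorem}\label{th:lower}
For every large $n$ and $4\leq d\leq\sqrt n$ there is a lattice, with at most
$n$ elements and lower degree at most $d$, all of whose sound hosts have
$2^{\Omega(d\sqrt n)}$ elements. The implied constant is absolute.
\end{theorem}

The elements of our lattice are words. Let $\Sigma$ be the lattice formed by a
bottom $0$, a top $1$, and $d-1$ pairwise incomparable \emph{letters}, two of
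which are $\la$ and $\lb$. Let $k\geq2$ be a power of two, and order
$\Sigma^k$ componentwise. The \emph{dyadic intervals} are the $2k-1$ intervals
obtained from $\{1,\ldots,k\}$ by repeated halving; any two are nested or
disjoint. Let $W(\la,\lb)\subseteq\Sigma^k$ consist of:
\begin{itemize}
\item the words $g_{i,j}=\la^i\,0^{k-i-j}\,\lb^j$, for $i,j\geq0$ and
$i+j\leq k$;
\item the words $t_{p,\lcc}=\la^{p-1}\,\lcc\,\lb^{k-p}$, for each position $p$
and each letter $\lcc\neq\la,\lb$;
\item for each dyadic interval $J$, the word $h_J$ that has $\la$ before $J$,
$1$ on $J$, and $\lb$ after $J$;
\item all \emph{short} words, those with at most one nonzero entry.
\end{itemize}
Words of the first three kinds are \emph{long}, and their \emph{cores} are
$\emptyset$, $\{p\}$ and $J$, respectively. The \emph{support} of a letter in
a word is the set of positions whose entry is above that letter. A word is
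determined by its supports, and taking meets intersects them. In a long word,
the support of $\la$ is an initial segment, that of $\lb$ is a final segment,
and all other supports lie in the core. We write $z_p$ for the short word with
entry $1$ at position $p$.

\begin{lemma}\label{l:words}
The set $W(\la,\lb)$ contains $1^k$ and is closed under meets. It is a lattice
with $O(k^2+dk)$ elements and lower degree at most $d$.
\end{lemma}

\begin{proof}
The size is clear. A meet with a short word is short. If two long words have
disjoint cores, then only $\la$ and $\lb$ can have nonempty supports in their
meet, which is therefore some $g_{i,j}$. If their cores intersect, then either
the words are comparable, or they are $t_{p,\lcc}$ and $t_{p,\lcc'}$, with
meet $g_{p-1,k-p}$.

For each nonzero word we now list at most $d$ smaller words, such that every
smaller word of $W(\la,\lb)$ is below one of them.
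\begin{itemize}
\item For $z_p$: the $d-1$ short words with a letter at $p$. For any other
short word: the zero word.
\item For $g_{i,j}$ with $i,j\geq1$: $g_{i-1,j}$ and $g_{i,j-1}$. For
$g_{i,0}$: $g_{i-1,0}$ and the short word with $\la$ at $i$. The case
$g_{0,j}$ is symmetric.
\item For $t_{p,\lcc}$: $g_{p-1,k-p}$ and the short word with $\lcc$ at $p$.
\item For $h_{\{p\}}$: $g_{p,k-p}$, $g_{p-1,k-p+1}$, $z_p$, and the $d-3$
words $t_{p,\lcc}$. Here $g_{i,j}\leq h_{\{p\}}$ means $i\leq p$ and
$j\leq k-p+1$, and equality cannot hold in both.
\item For $h_J$, where $J$ has left half $J'$ and right half $J''$: $h_{J'}$
and $h_{J''}$. Here a word $g_{i,j}\leq h_J$ is below $h_{J'}$ if
$i\leq\max J'$, and below $h_{J''}$ otherwise. Any other smaller long word has
its core in one half, and any smaller short word is below one of the
two.\qed
\end{itemize}
\end{proof}

\begin{proof}[of Theorem~\ref{th:lower}]
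By Lemma~\ref{l:words}, and since $d\leq\sqrt n$, we can choose
$k=\Omega(\sqrt n)$ with $|W(\la,\lb)|\leq n$. For each position $p$ and
letter $\lcc\neq\la,\lb$, let $x_{p,\lcc}\prec z_p$ be the short word with
$\lcc$ at $p$. The word $t_{p,\lcc}$ is above $x_{p,\lcc}$ and not above
$z_p$. Every other word $t_{q,\lcc'}$ has at position $p$ a letter different
from $\lcc$, so it is above another lower cover of $z_p$.
Lemma~\ref{l:obstruction} shows that a sound host has at least $2^{(d-3)k}$
elements.\qed
\end{proof}

\subsection{Choosing the Sort}

The last argument needs the words $x_{p,\lcc}$ to be visited late, and a
well-chosen sort could avoid this. The Appendix shows that the choice of sort
can indeed save elements of the host. In the worst case, however, it does not
improve the exponent, once a few more lower covers are allowed.

\begin{theorem}\label{th:anysort}
For every large $n$ there is a lattice, with at most $n$ elements and lower
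degree at most $12$, such that every host that is sound for at least one sort
has $2^{\Omega(\sqrt n)}$ elements.
\end{theorem}

\begin{proof}
Take $d=4$ above, with letters $\la,\lb,\lcc$. Put $W_1=W(\la,\lb)$,
$W_2=W(\lb,\lcc)$, $W_3=W(\lcc,\la)$, and
\[
\LL=\{u\land v\land w\st u\in W_1,\ v\in W_2,\ w\in W_3\}.
\]
This set is closed under meets and contains each $W_i$, so it is a lattice. It
is invariant under the cyclic permutation of the letters.

\emph{Lower degree.} For $z\in\LL$, let $z^{(i)}$ be the least word of $W_i$
above $z$, so that $z=z^{(1)}\land z^{(2)}\land z^{(3)}$. If $x\prec z$ in
$\LL$, then $x^{(i)}<z^{(i)}$ for some $i$. Choose a lower cover $y$ of
$z^{(i)}$ in $W_i$ that is above $x^{(i)}$. Then $x\leq z\land y<z$, so
$x=z\land y$. There are at most $3\cdot4$ choices of $i$ and $y$.

\emph{Size.} We show that $|\LL|=O(k^2)$. There are $O(k)$ short words, so
consider $x=u\land v\land w$ with $u,v,w$ long, and let $J_u,J_v,J_w$ be their
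cores. The supports $A$, $B$, $C$ of $\la$, $\lb$, $\lcc$ in $x$ are
intervals, with $A\subseteq J_v$, $B\subseteq J_w$ and $C\subseteq J_u$. The
words in which at most one of them is nonempty number $O(k^2)$. By cyclic
symmetry, it remains to count those with $A$ and $B$ nonempty.

Let $i\in A$ and $j\in B$. Since $v$ has an entry above $\lb$ at $j$, we have
$j\leq\max J_v$. Since $w$ has an entry above $\la$ at $i$, we have
$i\geq\min J_w$. Consequently,
\begin{equation}\label{e:inside}
i<j\quad\Longrightarrow\quad\{i,\ldots,j\}\subseteq J_v\cap J_w .
\end{equation}

Suppose first that $J_u=\emptyset$. Then $C=\emptyset$, and $i<j$ for all
$i\in A$ and $j\in B$. By (\ref{e:inside}), $A\cup B$ lies in the dyadic
interval $J=J_v\cap J_w$. This interval has at least two positions, so both
$v$ and $w$ equal $1$ on it. Thus $x$ agrees with $u$ on $J$ and is zero
elsewhere, which leaves $O(|J|^2)$ possibilities for each $J$.

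Suppose now that $J_u\neq\emptyset$, so that $i\leq\max J_u$ and
$j\geq\min J_u$. If $j\leq i$, then $J_u$ contains both $i$ and $j$. If $i<j$,
then $J_u$ intersects $\{i,\ldots,j\}$ and (\ref{e:inside}) applies. Either
way $J_u$ intersects both $J_v$ and $J_w$, so the largest of the three cores,
say $J$, contains the other two. For each $J$ there are $O(1)$ choices for the
word with core $J$, and $O(|J|)$ for each of the other two.

The sum of $|J|^2$ over all dyadic intervals is less than $2k^2$. Hence
$|\LL|=O(k^2)$, and we can choose $k=\Omega(\sqrt n)$ with $|\LL|\leq n$.

\emph{Hosts.} Let $\KK$ be sound for some sort. The lower covers of $z_p$ in
$\LL$ are the three short words with a letter at $p$. One letter is listed
last among them for at least $k/3$ positions $p$, and by symmetry we may take
it to be $\lcc$. Lemma~\ref{l:obstruction}, applied to $x_{p,\lcc}\prec z_p$
and $t_{p,\lcc}\in W_1$ for these positions, gives $|\KK|\geq2^{k/3}$.\qed
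\end{proof}

\section{Conclusions and Future Work}\label{s:conc}

We have compared three requirements that one may place on the host of the
generalized iPred algorithm. For lattices with at most $n$ elements and lower
degree at most a fixed $d\geq4$, the worst-case value of $\log|\KK|$, for the
best host $\KK$, is:
\begin{itemize}
\item $\Theta(n)$, if the host is distributive;
\item between $\Omega(n^{1-2^{2-d}})$ and $O(n^{1-2^{2-d}}\log n)$, if it is
$(d-1)$-fold distributive;
\item between $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$, if it is merely sound.
\end{itemize}
Thus distributivity costs much more than the algorithm needs, but even without
it there is, in general, no sound host of polynomial size.

These are statements about size, not about running time. The host of
Theorem~\ref{th:upper} is defined from the Hasse diagram, so it does not yield
a faster way of computing that diagram. Conversely, a single run meets only
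few elements of its host, so our lower bounds do not exclude an implementation
that represents just those.

Several questions remain. We do not know whether the factor $\log n$ can be
removed. For lower degree 2 the lattice is its own host, and for lower degree
4 size $2^{\Omega(\sqrt n)}$ can be necessary; for lower degree 3 we have the
upper bound of Theorem~\ref{th:upper} but no superpolynomial lower bound. When
$d$ grows, the factor $d$ of Theorem~\ref{th:lower} and the factor $d^2\beta$
of Theorem~\ref{th:upper} are still apart. Finally, we have made no attempt to
optimize the constant 12 in Theorem~\ref{th:anysort}.

\section{Appendix}

We illustrate how soundness depends on the sort, using the two lattices in
Figure~1 of \cite{BT}. Let $\LL$ consist of $\bot$, $\top$, and three
incomparable elements $1,2,3$. Let $\KK$ be obtained by adding an element $4$
that lies strictly above $\bot$ and below $1$ and $2$, but not below $3$, and
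let $f$ be the inclusion. This host is not distributive, since
$\bot,4,1,3,\top$ form a pentagon.

Only the edges into $\top$ have a nontrivial test. Table~\ref{tb:runs} follows
them along two sorts; $\LC[\top]$ is shown as it stands when $x$ is reached.

\begin{table}
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
sort & $x$ & $\LC[\top]$ & $f(x)\lor\LC[\top]$ & edge $(x,\top)$ \\
\hline
                    & 1 & $\top$ & $\top$ & found \\
$(\top,1,2,3,\bot)$ & 2 & 1      & $\top$ & found \\
                    & 3 & 4      & $\top$ & found \\
\hline
                    & 1 & $\top$ & $\top$ & found \\
$(\top,1,3,2,\bot)$ & 3 & 1      & $\top$ & found \\
                    & 2 & $\bot$ & 2      & missed \\
\hline
\end{tabular}
\medskip
\caption{Two runs with the same six-element host}
\label{tb:runs}
\end{center}
\end{table}

Six elements therefore suffice for one sort. A host that is sound for all
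sorts needs eight, by Lemma~\ref{l:obstruction} with $z_p=\top$ and
$x_p=t_p=p$. In this example both $D_2(\LL)$ and the host of
Theorem~\ref{th:upper} are the Boolean lattice of eight elements.

\end{document}
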